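# A Criterion for the Almost Sure Global Convergence of Optimal Iterative Schemes with a Random Parameter on Polynomial Equations

Claude

*Autonomous unpublished manuscript*

**Abstract:** Cordero, Reyes, Torregrosa and Vassileva proved that a parametric class of Jarratt-type schemes has order four when the initial estimate is close to a simple zero. We study their family on complex polynomials, with the parameter drawn afresh at each iteration, for instance from the standard complex Gaussian law. For every quadratic and cubic, and for every polynomial of higher degree outside a proper algebraic set, the iterates converge almost surely to a zero from all but finitely many initial estimates. Each step still uses three evaluations, and the order at simple zeros is still four. For each $n\ge3$ we give a family with $n$ evaluations and optimal order $2^{n-1}$ for which the same holds with no exceptional polynomial. Among laws with bounded density and finite mean, these conclusions hold exactly when the support is unbounded and an explicit sequence of Lyapunov exponents is negative. If in addition the zeros are simple, the expected number of iterations for accuracy $\varepsilon$ is at most $\log_p\log(1/\varepsilon)+C$. Here $p$ is the order, and $C$ depends on the scheme, the law, the polynomial and the initial estimate.

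**Keywords:** iterative methods; optimal order; weight functions; global convergence; random dynamics; stability.

## 1. Introduction and Preliminary Concepts

An iterative method for a nonlinear equation $f(x)=0$ is judged by its speed near a solution and by the set of initial estimates from which it reaches one. The limit on speed is known. Kung and Traub [8] constructed methods without memory of order $2^{n-1}$ using $n$ evaluations per step, and conjectured that this order cannot be exceeded. Colbrook [1] recently proved the conjecture for deterministic stationary methods. Schemes attaining the bound are called optimal.

Optimal schemes usually come in parametric classes. Building on Jarratt's method [7] and on the families in [2,5], Cordero et al. [3] considered

$$
y_k=x_k-\frac23\frac{f(x_k)}{f'(x_k)},\qquad x_{k+1}=x_k-H(\mu_k)\frac{f(x_k)}{f'(x_k)},\qquad \mu_k=\frac{f'(x_k)}{f'(y_k)}. \tag{1}
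$$

**Theorem 1** ([3], Theorem 5). *Let $\zeta$ be a simple zero of a sufficiently smooth $f$, and let $H$ be smooth near $1$ with $H(1)=1$ and $H'(1)=H''(1)=3/4$. If $x_0$ is close enough to $\zeta$, then (1) satisfies $x_{k+1}-\zeta=O((x_k-\zeta)^4)$.*

The proof is a Taylor expansion and applies equally over $\mathbb C$. To reduce the dependence on $x_0$, the authors of [3] use parameter planes to select members that are stable on quadratic polynomials.

No such selection can work in all degrees. An iteration is *generally convergent* in degree $d$ if it converges to a zero for an open dense set of pairs $(f,x_0)$ with $\deg f=d$. McMullen [9] proved that no iteration rational in $x$ and in the coefficients of $f$ is generally convergent for $d\ge4$.

There are several ways around this obstruction. Shub and Smale [12] allow complex conjugation. Truong [14] combines second derivatives with a line search and obtains a quadratic rate. Huynh and Engquist [6] prove almost sure, eventually quadratic convergence of a randomized Newton method for nonconvex optimization. The closest result to ours is due to Sumi, who keeps every step rational.

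**Theorem 2** ([13]). *Let $1/2<r<1$ and let $\lambda_k$ be independent and uniform on the disc $|\lambda-1|\le r$. For every polynomial $f$ of degree at least two and every $x_0$ with $f'(x_0)\neq0$, the sequence $x_{k+1}=x_k-\lambda_kf(x_k)/f'(x_k)$ converges almost surely to a zero of $f$.*

This convergence is only linear, since near a simple zero the error is multiplied by about $1-\lambda_k$. We instead randomize the free parameter of an optimal class. Every step is then an optimal, rational, affinely invariant scheme, with no test, line search or restart. Unlike in Theorem 2, the parameter has to be unbounded.

From complex dynamics we use the Koenigs–Poincaré linearization theorem [11, §8] in the following form. Let $R$ be rational with $R(x)/x\to\lambda$ as $x\to\infty$, where $0<|\lambda|<1$, so that $\infty$ is a repelling fixed point. Then there is a function $\psi$, meromorphic on $\mathbb C^*=\mathbb C\setminus\{0\}$, with

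$$
\psi(\lambda z)=R(\psi(z)),\qquad \psi(z)=z+O(1)\quad(z\to\infty). \tag{2}
$$

From probability we use standard limit theorems [4] and the Foster–Lyapunov drift method [10]. The use of Lyapunov exponents at common fixed points, and of the finite set where the parameter has no effect, follows Sumi [13]. An argument by repeated attempts at local capture also appears in [6].

Section 2 defines the families and states the main theorem. Section 3 analyses their stability and proves convergence. Section 4 gives test polynomials showing that the hypotheses are necessary, and Section 5 draws conclusions.

## 2. Construction of the Random Parametric Families

Throughout, $f$ is a complex polynomial of degree $d\ge2$, $Z_f$ is its set of zeros, and $u=f(x)/f'(x)$.

### 2.1. The Fourth-Order Family

Let $H$ be a rational weight as in Theorem 1, with no pole in $[1,2]$. Let $G(\mu)=(\mu-1)^3/Q(\mu)$, where $Q$ is a polynomial of degree at most three with no zero in $[1,2]$. The class $\mathcal J$ is

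$$
T_\gamma(x)=x-[H(\mu)+\gamma G(\mu)]\,u,\qquad \mu=\frac{f'(x)}{f'(x-\frac23u)},\qquad \gamma\in\mathbb C .
$$

Each member is a scheme (1) covered by Theorem 1, and we put $p=4$. The family whose dynamics is studied in [3] corresponds to

$$
H(\mu)=\frac{23}8-\frac3\mu+\frac9{8\mu^2},\qquad G(\mu)=\frac{(\mu-1)^3}{\mu^2}. \tag{3}
$$

The families of [5] and [2] also have this form, with $Q=\mu$ and $Q=\mu^3$ respectively.

### 2.2. Families of Every Optimal Order

Let $n\ge3$ and $p=2^{n-1}$. The inverse interpolation scheme of Kung and Traub [8] starts from $z_0=x$ and sets $w_j=f(z_j)$ and $z_{j+1}=P_j(0)$ for $0\le j\le n-2$. Here $P_j$ is the polynomial of degree at most $j+1$ with

$$
P_j(w_i)=z_i\quad(0\le i\le j),\qquad P_j'(w_0)=1/f'(x).
$$

In particular $z_1=x-u$. We define the class $\mathcal K_n$ by

$$
T_\gamma(x)=z_{n-1}-\gamma\,t^{p-1}u,\qquad t=w_1/w_0 .
$$

It uses $n$ evaluations. For $n=3$ it reads $T_\gamma(x)=x-[1+t(1-t)^{-2}+\gamma t^3]u$.

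If $P_j$ interpolates a function $g$, Newton's interpolation formula gives

$$
g(0)-z_{j+1}=(-1)^j\,g[w_0,w_0,w_1,\dots,w_j,0]\;w_0^2w_1\cdots w_j, \tag{4}
$$

$$
z_{j+1}-z_j=(-1)^{j-1}g[w_0,w_0,w_1,\dots,w_j]\;w_0^2w_1\cdots w_{j-1}\qquad(j\ge1). \tag{5}
$$

### 2.3. The Convergence Theorem

In both classes $T_\gamma=A+\gamma B$, where $A$ and $B$ do not depend on $\gamma$. Both have the scaling property: replacing $f(z)$ by $cf(\alpha z+\beta)$, with $c\alpha\ne0$, conjugates $T_\gamma$ by $z\mapsto\alpha z+\beta$. For $f(x)=x^m$ the operator is therefore linear, and we write

$$
T_\gamma(x)=(a_m+\gamma b_m)x .
$$

**Lemma 1.** *For $f(x)=x^m$ with $m\ge2$, no denominator vanishes at $x=1$, and $b_m\ne0$. In the class $\mathcal J$,*

$$
a_m=1-\frac{H(\mu_m)}m,\qquad b_m=-\frac{G(\mu_m)}m,\qquad \mu_m=\Big(1-\frac2{3m}\Big)^{1-m}\in(1,2).
$$

*In the class $\mathcal K_n$, we have $1=z_0>z_1>\dots>z_{n-1}=a_m>0$ and $b_m=-\frac1m(1-\frac1m)^{m(p-1)}$.*

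**Proof.** For $\mathcal J$ the formulas follow by substitution, and $0<\log\mu_m\le 2(m-1)/(3m-2)<2/3<\log 2$.

For $\mathcal K_n$ we have $z_1=1-1/m$, which gives $b_m$. Suppose that $z_0>\dots>z_j>0$. Then $P_j$ interpolates $g(w)=w^{1/m}$, whose divided differences of order $k\ge1$ have sign $(-1)^{k-1}$. Hence (4) gives $z_{j+1}>0$ and (5) gives $z_{j+1}<z_j$. □

Call a probability law $\nu$ on $\mathbb C$ *regular* if it has a bounded density and a finite first moment. The *random scheme* is

$$
x_{k+1}=T_{\gamma_k}(x_k),\qquad \gamma_0,\gamma_1,\dots\ \text{independent with law }\nu .
$$

We say that it *solves* $f$ if, for all but finitely many $x_0$, the iterates are almost surely defined and converge to a zero of $f$. Its Lyapunov exponents are

$$
\chi_m=\mathbb E\log|a_m+\gamma b_m|,\qquad m\ge2 .
$$

A point $x\notin Z_f$ is *blind* if $A(x)$ is finite and $B(x)=0$, so that the parameter has no effect at $x$. A *blind cycle* is a periodic orbit of $A$ consisting of blind points. Let $S_f$ be the set of points at which $B$, or a denominator of the scheme, vanishes. Lemma 2 below shows that $S_f$ is finite and contains $Z_f$.

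**Theorem 3.** *Let $\nu$ be regular, and consider the condition*

$$
\operatorname{supp}\nu\ \text{is unbounded, and}\ \chi_m<0\ \text{for every}\ m\ge2. \tag{6}
$$

*(i) The class $\mathcal J$ solves every polynomial of degree $d\ge2$ without blind cycles if and only if (6) holds. There are no blind cycles for $d\le3$. For each $d\ge4$, the polynomials having one lie in a proper algebraic subset.*

*(ii) The class $\mathcal K_n$ solves every polynomial of degree $d\ge2$ if and only if (6) holds.*

*(iii) Assume (6), let $x_0\notin S_f$, and in the class $\mathcal J$ assume that $f$ has no blind cycle. Then the iterates converge almost surely to a zero $\zeta$, at least geometrically, and each zero is the limit with positive probability. Almost surely, if $\zeta$ is simple,*

$$
\liminf_{k\to\infty}\frac{\log|x_{k+1}-\zeta|}{\log|x_k-\zeta|}\ge p. \tag{7}
$$

*If all zeros are simple, the first time $\tau_\varepsilon$ at which $\operatorname{dist}(x_k,Z_f)\le\varepsilon$ satisfies*

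$$
\mathbb E\,\tau_\varepsilon\le\log_p\log(1/\varepsilon)+C\qquad(0<\varepsilon<1/e), \tag{8}
$$

*where $C$ depends only on the class, $\nu$, $f$ and $x_0$.*

The proof occupies Sections 3 and 4. Condition (6) is met by laws that do not depend on the degree.

**Corollary 1.** *For the family (3) and for every $\mathcal K_n$, condition (6) holds for each regular law with unbounded support and $\mathbb E|\gamma|\le4$. This includes the standard complex Gaussian law multiplied by any factor in $(0,1]$.*

**Proof.** By Jensen's inequality it suffices to show that $|a_m|+4|b_m|<1$. For (3), put $v=1/\mu_m\in(1/2,1)$. Then

$$
H(\mu_m)=1+\tfrac34(1-v)+\tfrac98(1-v)^2\in(1,2),\qquad G(\mu_m)=\frac{(1-v)^3}v\in(0,\tfrac14).
$$

Thus $0<a_m<1-1/m$ and $|b_m|<1/(4m)$. For $\mathcal K_n$, Lemma 1 gives $0<a_m<1-1/m$ and $|b_m|<e^{-3}/m$. □

## 3. Complex Stability Analysis

### 3.1. Behaviour at the Common Fixed Points

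We regard $A$ and $B$ as rational functions of $x$, with removable singularities filled in.

**Lemma 2.** *In both classes no denominator vanishes identically, and the following hold.*

*(a) As $x\to\infty$, $A(x)/x\to a_d$ and $B(x)/x\to b_d$.*

*(b) As $x$ tends to a zero $\zeta$ of multiplicity $m\ge2$, $(A(x)-\zeta)/(x-\zeta)\to a_m$ and $B(x)/(x-\zeta)\to b_m$.*

*(c) Near a simple zero $\zeta$, for all $\gamma$,*

$$
|T_\gamma(x)-\zeta|\le C_1(1+|\gamma|)\,|x-\zeta|^p. \tag{9}
$$

*The constant and the radius of the neighbourhood are uniform under small perturbations of $f$.*

**Proof.** As $x\to\infty$, the polynomials $z\mapsto f(xz)/f(x)$ tend to $z^d$. The scaling property and Lemma 1 give (a), and show that the denominators are nonzero for large $x$. For (b), use $f(\zeta+(x-\zeta)z)/f(x)\to z^m$ in the same way.

For (c), write $e=x-\zeta$. In $\mathcal J$, Theorem 1 gives $A-\zeta=O(e^4)$, and $\mu-1=O(e)$ gives $B=O(e^4)$. In $\mathcal K_n$, apply (4) to the local inverse of $f$. By induction $z_j-\zeta=O(e^{2^j})$. Hence $A-\zeta=O(e^p)$, $t=O(e)$ and $B=O(e^p)$. All these quantities are holomorphic in $x$ and in the coefficients of $f$, which gives the uniformity. □

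The proof of (c) is local and applies to any analytic $f$. Every member of either class is therefore an optimal method.

### 3.2. Blind Cycles

Suppose that $f'(x^*)=0\ne f(x^*)$ and let $x\to x^*$. Then $u\to\infty$, $t\to\infty$ and $\mu\to0$. Since $G$ vanishes on the Riemann sphere only at $\mu=1$, the function $B$ has a pole at $x^*$ in both classes. So $f'\neq0$ at every blind point.

**Lemma 3.** *In the class $\mathcal J$ there are no blind cycles for $d\le3$. For $d\ge4$, the polynomials with a blind cycle lie in a proper algebraic subset.*

**Proof.** At a blind point $\mu=1$, so $A(x)=x-u\ne x$. Suppose that $x$ and $x'=A(x)$ are both blind, and let $x''=A(x')$. Then $x\ne x'$, $x'\ne x''$, and

$$
\begin{aligned}
f(x)&=(x-x')f'(x), & f'(x)&=f'\big(\tfrac{x+2x'}3\big),\\
f(x')&=(x'-x'')f'(x'), & f'(x')&=f'\big(\tfrac{x'+2x''}3\big).
\end{aligned} \tag{10}
$$

For a fixed triple these are four linear equations in $f$. They have no nonzero solution of degree at most two. Indeed, a constant solution is zero, a linear one would vanish at both $x'$ and $x''$, and the derivative of a quadratic is injective.

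If $f$ is cubic, any two distinct points with the same value of $f'$ have the same sum. Then (10) forces

$$
x''-x'=-2(x'-x). \tag{11}
$$

Successive steps cannot all double in length along a cycle. This settles $d\le3$.

It also follows that, on the $(d+1)$-dimensional space of polynomials of degree at most $d$, system (10) has rank four when (11) fails and rank at least three when it holds. The set of solutions $(f,x,x',x'')$ with $x\ne x'$ and $x'\ne x''$ therefore has dimension at most

$$
\max\{3+(d+1-4),\ 2+(d+1-3)\}=d.
$$

The Zariski closure of its projection to the space of polynomials has dimension at most $d$, and so is proper. □

**Lemma 4.** *In the class $\mathcal K_n$, the function $A$ maps every blind point to a zero of $f$. In particular, there are no blind cycles.*

**Proof.** If $x^*$ is blind, then $t(x^*)=0$, so $\zeta=z_1(x^*)$ is a zero of $f$, say of multiplicity $m$. Let $x\to x^*$ with $x\ne x^*$. We show that $z_j\to\zeta$ for $1\le j\le n-1$. Let $g_0$ be the local inverse of $f$ sending $f(x^*)\ne0$ to $x^*$.

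Suppose that $m=1$. Let $g$ equal $g_0$ near $f(x^*)$, and equal the local inverse of $f$ at $\zeta$ near $0$. If $z_1,\dots,z_j\to\zeta$, then $P_j$ interpolates $g$. The divided difference in (4) is bounded, by its contour integral over two fixed circles. Hence $z_{j+1}-\zeta=O(w_1)\to0$.

Suppose now that $m\ge2$, and rescale by

$$
\hat z=\frac{z-\zeta}{z_1-\zeta},\qquad \hat w=\frac w{w_1}.
$$

In these variables $f$ tends to $\hat z^m$, and an inverse branch $\hat g$ tends to $\hat w^{1/m}$ locally uniformly on $\operatorname{Re}\hat w>0$. Put $s_1=1$, and let $s_2=1,s_3,s_4,\dots$ be the positive numbers $z_0,z_1,z_2,\dots$ of Lemma 1. It suffices to prove that $\hat z_j\to s_j$, which is trivial for $j=1$.

Assume this up to the index $j$. Let $\hat P$, of degree at most $j-1$, interpolate $\hat g$ at $\hat w_1,\dots,\hat w_j$. It converges to the Hermite interpolant of $\hat w^{1/m}$ at $s_1^m,\dots,s_j^m$, so $\hat P(0)\to s_{j+1}$. We can write

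$$
\frac{P_j(w)-\zeta}{z_1-\zeta}=\hat P(\hat w)+\Lambda(w)\prod_{i=1}^j(\hat w-\hat w_i),
$$

where $\Lambda$ is the first-degree Taylor polynomial at $w_0$ of

$$
\Big[\frac{g_0(w)-\zeta}{z_1-\zeta}-\hat P\Big(\frac w{w_1}\Big)\Big]\frac{w_1^{\,j}}{\prod_{i=1}^j(w-w_i)} .
$$

On a fixed neighbourhood of $f(x^*)$ this function is $O(|w_1|^j/|z_1-\zeta|+|w_1|)$. This tends to zero because $w_1=O((z_1-\zeta)^2)$. By Cauchy's estimate $\Lambda(0)\to0$, and so $\hat z_{j+1}\to s_{j+1}$. □

### 3.3. Recurrence and Accessibility

For the rest of Section 3, $\nu$ is regular and satisfies (6). We write $\|\cdot\|_2$ for the norm in $L^2(\nu)$.

Put $a_1=b_1=0$ and

$$
M_m(\gamma)=|a_m+\gamma b_m|+\eta(1+|\gamma|).
$$

By monotone convergence we can fix $\eta>0$ such that $\mathbb E\log M_m<0$ for $1\le m\le d$. By Lemma 2 there is $r>0$ such that, for every $\gamma$ and every zero $\zeta$, of multiplicity $m$,

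$$
\begin{aligned}
|T_\gamma(x)-\zeta|&\le M_m(\gamma)\,|x-\zeta| &&\text{if } |x-\zeta|\le r,\\
|T_\gamma(x)|&\le M_d(\gamma)\,|x| &&\text{if } |x|\ge1/r .
\end{aligned} \tag{12}
$$

**Lemma 5.** *There is a constant $C$ such that, for all $(a,b)\ne(0,0)$,*

$$
\Big\|\log^+\frac1{|a+\gamma b|}\Big\|_2\le C+\log^+\frac1{\max(|a|,|b|)} .
$$

**Proof.** By homogeneity we may assume that $\max(|a|,|b|)=1$. Let $0<s\le1/2$ and consider the event $|a+\gamma b|\le s$. If $|b|\ge\sqrt s$, it confines $\gamma$ to a disc of radius $\sqrt s$. If $|b|<\sqrt s$, then $|a|=1$ and the event forces $|\gamma|\ge1/(2\sqrt s)$. In both cases its probability is $O(\sqrt s)$, uniformly in $a$ and $b$. The logarithm therefore has a uniform exponential tail. □

Let $\Pi$ be the following finite set. It contains the finite poles of $A$ and $B$, which are given height $h=0$. Recursively, it contains every blind point $c$ with $A(c)\in\Pi$, which is given height $h(c)=h(A(c))+1$.

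Put $X=\mathbb C\setminus\Pi$. Then $Z_f\subset X$, and an orbit starting in $X$ almost surely stays in $X$. Indeed, the next iterate has a density if $B(x)\ne0$, and equals $A(x)\notin\Pi$ if $B(x)=0$.

Let $N\ge1$ bound the orders of the poles of $A$ and $B$ and of the zeros of $B$. Define

$$
V(x)=\log^+|x|+\sum_{c\in\Pi}(N+1)^{h(c)+1}\log^+\frac1{|x-c|}.
$$

**Lemma 6.** *The function $\|V(T_\gamma(x))\|_2$ is locally bounded on $X$. There are a compact set $L\subset X$ and constants $\kappa,C_2>0$ such that*

$$
\mathbb E\,V(T_\gamma(x))\le V(x)-\kappa+C_2\mathbf 1_L(x)\qquad(x\in X). \tag{13}
$$

**Proof.** Let $x$ tend to a finite point $x^*$, and put $\ell=\log(1/|x-x^*|)$. We estimate the terms of $V(T_\gamma(x))$ in $L^2(\nu)$.

The first term is at most $\log(1+|\gamma|)+\log^+\max(|A|,|B|)$. Its norm is bounded unless $x^*$ is a pole, in which case it is at most $N\ell+O(1)$.

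Apply Lemma 5 to $T_\gamma-c=(A-c)+\gamma B$. The term indexed by $c$ has bounded norm unless $A(x^*)=c$ and $B(x^*)=0$. In that case $x^*$ is a blind point of $\Pi$ of height $h(c)+1$, and the norm is at most $N(N+1)^{h(x^*)}\ell+O(1)$.

This proves local boundedness on $X$. At each $x^*\in\Pi$ at most one term is unbounded, and

$$
\mathbb E\,V(T_\gamma(x))-V(x)\le-(N+1)^{h(x^*)}\ell+O(1)\longrightarrow-\infty .
$$

Now let $x\to\infty$. By (12), $\mathbb E\log^+|T_\gamma(x)|\le\log|x|+\mathbb E\log M_d$ once $|x|\ge\max(1/r,1/\eta)$. Since $B(x)\to\infty$, the density of $T_\gamma(x)$ tends uniformly to zero, and so the expectations of the other terms tend to zero. Inequality (13) follows with $\kappa=-\frac12\mathbb E\log M_d$, taking for $L$ the complement of small open neighbourhoods of $\Pi$ and $\infty$. □

The next lemma is where unboundedness of the support is used. The support may have empty interior.

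**Lemma 7.** *Let $x\in X$ with $B(x)\ne0$, and let $U$ be a nonempty bounded open set. Some finite sequence of parameters in $\Gamma=\operatorname{supp}\nu$ takes $x$ into $U$ without passing through a pole of $A$ or $B$.*

**Proof.** Since $\chi_d<0$, infinitely many $\gamma_*\in\Gamma$ are such that $\lambda=a_d+\gamma_*b_d$ satisfies $0<|\lambda|<1$. Choose one for which $R=T_{\gamma_*}$ has a pole at every pole of $A$ or $B$. This excludes at most one value per pole.

Let $\psi$ be as in (2). The function $\psi(1/w)$ is nonconstant and meromorphic on $\mathbb C$, so its image is dense. Hence $\Omega=\psi^{-1}(U)\subset\mathbb C^*$ is open and nonempty. Fix $\omega\in\Omega$.

Choose a compact set $\Gamma_1\subset\Gamma$ of positive area on which $a_d+\gamma b_d\ne0$. The image $E$ of $\{a_d+\gamma b_d:\gamma\in\Gamma_1\}$ in the compact connected group $\mathbb C^*/\lambda^{\mathbb Z}$ has positive Haar measure. By Steinhaus's theorem, $E\cdot E$ has nonempty interior. Therefore, for some $j$, the $j$-fold product of $E$ is the whole group.

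Take $\gamma_0\in\Gamma$ of large modulus, so that $x_1=T_{\gamma_0}(x)$ is large. Choose $\gamma_1,\dots,\gamma_j\in\Gamma_1$ and $k\in\mathbb Z$ with

$$
x_1\prod_{i=1}^j(a_d+\gamma_ib_d)=\lambda^{-k}\omega .
$$

As $|\gamma_0|\to\infty$ we have $k\to+\infty$. By Lemma 2(a) and the compactness of $\Gamma_1$, the iterates $x_1,\dots,x_{j+1}$ all tend to $\infty$, and $x_{j+1}=\lambda^{-k}\omega(1+o(1))$.

By (2), $x_{j+1}=\psi(z)$ for some $z=\lambda^{-k}\omega(1+o(1))$. For large $|\gamma_0|$ we thus have $\lambda^kz\in\Omega$, that is, $R^k(x_{j+1})\in U$. These last $k$ steps do not pass through a pole, for otherwise the $R$-orbit would reach $\infty$ and stay there. □

### 3.4. Convergence, Order and Cost

**Proof of Theorem 3(iii) and of sufficiency in (i) and (ii).** By Lemmas 3 and 4, it suffices to prove (iii) for a polynomial without blind cycles, in either class. From a point outside $S_f$ the next iterate has a density. An orbit starting outside $S_f$ therefore almost surely avoids $S_f$, and all its steps are defined.

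Write $\delta_k=\operatorname{dist}(x_k,Z_f)$, and let $\sigma_\rho$ be the first time at which $\delta_k<\rho$.

*Step 1: reaching the zeros.* Fix $\rho>0$ and $x\in X$. There are finitely many blind points and no blind cycles. So finitely many steps lead from $x$, inside $X$, either to a zero or to a point where $B\ne0$. By Lemma 7, some finite sequence of parameters in $\Gamma$ takes $x$ to within distance less than $\rho$ of $Z_f$.

By continuity the same holds for nearby starting points and nearby parameters, and the latter have positive probability. As $L$ is compact, there are $q\ge1$ and $\theta>0$ with $\mathbb P_x(\sigma_\rho\le q)\ge\theta$ for all $x\in L$. By the Markov property, the expected number of visits to $L$ before $\sigma_\rho$ is at most $q/\theta$.

Sum (13) up to time $\min(k,\sigma_\rho)$, use $V\ge0$, and let $k\to\infty$. This gives

$$
\mathbb E_x\sigma_\rho\le\frac{V(x)+C_2q/\theta}\kappa\le C_\rho(1+V(x))\qquad(x\in X). \tag{14}
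$$

*Step 2: convergence.* By the strong law of large numbers, the products $\prod_{i<k}M_m(\gamma_i)$ almost surely tend to zero geometrically. Choose $\rho<r$ so small that, for each $m\le d$, their supremum is at most $r/\rho$ with probability at least $1/2$. By (12), an orbit that comes within $\rho$ of a zero converges to it with probability at least $1/2$.

By (14), the probability of converging to a zero is then at least $1/2$ from every point of $X$. Lévy's zero–one law shows that it equals one. Applying (12) to the tail of the orbit gives the geometric rate. Lemma 7, with $U$ the disc of radius $\rho$ about a given zero, shows that this zero is the limit with positive probability.

*Step 3: order.* Since $\mathbb E|\gamma|<\infty$, almost surely $\gamma_k=o(k)$. By the geometric rate, $\log(1+|\gamma_k|)=o(\log(1/|x_k-\zeta|))$. Taking logarithms in (9) gives (7).

*Step 4: cost.* Let all zeros be simple. Decrease $r$ so that $r<1/e$, the closed discs of radius $r$ about the zeros lie in $X$, and (9) holds on them. By Markov's inequality there is $D\ge1$ with

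$$
\mathbb P\big(C_1(1+|\gamma|)>2^jD\big)\le2^{-j-2}\qquad(j\ge0).
$$

Choose a new $\rho$ with $\log(1/\rho)\ge\log(1/r)+\sum_{i\ge0}p^{-i-1}\log(2^iD)$.

Begin an *attempt* at the first time that $\delta_k<\rho$, and number its steps $j=0,1,\dots$ The attempt *fails* at the first step $j$ whose parameter satisfies $C_1(1+|\gamma|)>2^jD$. After a failure, a new attempt begins at the next time that $\delta_k<\rho$. Each attempt fails with probability at most $1/2$, so the expected number of attempts is at most two.

Let $\ell_j$ be the value of $\log(1/\delta_k)$ after $j$ steps of an attempt. Before failure, (9) gives $\ell_{j+1}\ge p\ell_j-\log(2^jD)$. By induction, $\ell_j\ge p^j\log(1/r)\ge p^j$. An attempt that never fails therefore reaches accuracy $\varepsilon$ within $\lceil\log_p\log(1/\varepsilon)\rceil$ steps.

A failure at step $j$ loses $j+1$ steps. By (14), it loses at most $C_\rho(1+V(x'))$ further steps in expectation, where $x'$ is the point produced by the failed step. That step starts within $r$ of a zero, where $\|V(T_\gamma(x))\|_2\le C_3$ by Lemma 6. By the Cauchy–Schwarz inequality, the expected loss per attempt is at most

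$$
\sum_{j\ge0}\Big[(j+1+C_\rho)2^{-j-2}+C_\rho C_3\,2^{-(j+2)/2}\Big]<\infty,
$$

whatever its starting point. Adding the bound (14) for the time before the first attempt proves (8). □

The random draw can be made once and then used for all degrees.

**Corollary 2.** *Let $\nu$ be regular and satisfy (6). For almost every sequence $(\gamma_k)$ the following holds in every degree $d\ge2$. There is an open set of pairs $(f,x_0)$, of full Lebesgue measure, for which $x_{k+1}=T_{\gamma_k}(x_k)$ either reaches a simple zero or converges to one and satisfies (7).*

**Proof.** By Theorem 3 and Fubini's theorem, almost every sequence satisfies $\gamma_k=o(k)$ and has the following property. For almost every $(f,x_0)$ in every degree, the orbit avoids $S_f$ and converges geometrically to a simple zero $\zeta$.

Fix such a pair, and take $C_1$ and $r<1$ so that (9) holds within distance $r$ of the corresponding zero for all nearby polynomials. Choose $k$ so large that $1+|\gamma_j|\le j$ for all $j\ge k$, and

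$$
|x_k-\zeta|<\min\{r,\ 1/(2C_1k)\}.
$$

This inequality persists for nearby pairs. By (9) it implies that the error at least halves, and hence the same inequality with $k+1$ in place of $k$. Convergence and (7) follow as in Step 3. □

By McMullen's theorem, no periodic sequence of parameters has this property.

Theorem 1 was stated in [3] for real equations. These can be treated in real arithmetic.

**Corollary 3.** *Let $\nu$ be a law on $\mathbb R$ with bounded density, finite first moment, support $\mathbb R$, and $\chi_m<0$ for all $m\ge2$. Let $f$ be a real polynomial of degree at least two with a real zero. In the class $\mathcal J$, assume that $H$ and $G$ are real and that $f$ has no real blind cycle. Then the conclusions of Theorem 3(iii) hold for real $x_0\notin S_f$, with $Z_f$ replaced by the set of real zeros.*

**Proof.** Lemmas 5 and 6 and Steps 1–4 apply with intervals in place of discs. Lemma 7 holds with a single step, because $A(x)+\mathbb RB(x)=\mathbb R$ when $B(x)\ne0$. □

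By the proof of Corollary 1, the standard real Gaussian law qualifies for the family (3) and for every $\mathcal K_n$.

## 4. Test Polynomials and Necessity of the Conditions

We complete the proof of Theorem 3 by showing that (6) is necessary. In each case we exhibit a polynomial without blind cycles that is not solved.

### 4.1. A Nonnegative Exponent

Suppose that $\chi_m\ge0$. The polynomial $x^m$ has no blind points, and

$$
\log|x_k|=\log|x_0|+\sum_{i<k}\log|a_m+\gamma_ib_m| .
$$

The increments are integrable by Lemma 5 and the finiteness of $\mathbb E|\gamma|$. Almost surely this random walk does not tend to $-\infty$. This follows from the strong law if $\chi_m>0$, and from the Chung–Fuchs recurrence theorem if $\chi_m=0$. So $x^m$ is not solved.

### 4.2. Bounded Parameters in the Class $\mathcal J$

Consider the odd polynomial of degree nine

$$
f_*(x)=\int_0^x\big[128+105(9s^4-10s^2+1)^2\big]\,ds .
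$$

Since $\int_0^1(9s^4-10s^2+1)^2ds=128/105$, we have $f_*(1)=256$. At $\pm1$ and $\pm1/3$ we have $f_*'=128$ and $f_*''=0$.

At $x=1$ it follows that $u=2$, $u'=1$, $x-\frac23u=-\frac13$, $\mu=1$ and $\mu'=0$. Hence $T_\gamma(1)=-1$ and $T_\gamma'(1)=0$ for every $\gamma$. By symmetry,

$$
|T_\gamma(x)\pm1|\le C(1+|\gamma|)\,|x\mp1|^2\qquad\text{for }x\text{ near }\pm1. \tag{15}
$$

Suppose that $\operatorname{supp}\nu$ is bounded. For small $s>0$, every $T_\gamma$ with $\gamma\in\operatorname{supp}\nu$ maps the disc $|x\mp1|\le s$ into the disc $|x\pm1|<s/2$, and neither disc contains a zero. Both properties persist for all polynomials near $f_*$. Thus, in every degree $d\ge9$, an open set of polynomials is not solved. By Lemma 3 this set contains polynomials without blind cycles.

The same example shows that the exceptional set in Theorem 3(i) cannot be removed. For any regular law, (15) and the argument of Step 2 show that orbits starting near $1$ converge to the blind cycle $\{1,-1\}$ with positive probability.

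### 4.3. Bounded Parameters in the Class $\mathcal K_n$

Let $\varphi$ be the local inverse at $0$ of $g(w)=w+w^2+\dots+w^{n-1}$, and apply the scheme to $\varphi$. By (4), the points $z_j(x)$ are holomorphic near $x=0$, with

$$
z_j(x)=\pm x^{2^j}(1+O(x))\quad(0\le j\le n-2),\qquad z_{n-1}(x)\equiv0 .
$$

Hence $T_\gamma(x)=O(x^p)$, uniformly for $\gamma$ in the bounded set $\operatorname{supp}\nu$.

Take a small $\xi>0$ and put $s=\xi^{3p/4}$. The points $z_j(\xi)$ and $\xi-z_j(\xi)$, for $0\le j\le n-2$, are at mutual distances at least $\frac12\xi^{p/2}$. The closed discs of radius $2s$ about them are therefore disjoint. Define $F(z)=\varphi(z)$ on the discs about the points $z_j(\xi)$, and $F(z)=\varphi(\xi-z)$ on the others. The function $F$ has no zero on these discs.

For $|x-\xi|\le s$, each node $z_j(x)$ lies within $s$ of $z_j(\xi)$, because $|z_j'|\le1$ near $0$. So the scheme for $F$ agrees there with the scheme for $\varphi$, and none of its denominators vanishes. It maps the disc $|x-\xi|\le s$ into the disc $|x|<s/2$. By symmetry it maps $|x|\le s$ into $|x-\xi|<s/2$.

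By Runge's theorem, $F$ is a uniform limit of polynomials on the union of the discs. Any sufficiently close polynomial, which we may take of degree at least two, has the same two mapping properties and has no zero in the discs. It is therefore not solved. This completes the proof of Theorem 3. □

## 5. Conclusions

The fourth-order convergence theorem of [3] is local, and no fixed parameter makes its family generally convergent in degree four or more. With a Gaussian parameter redrawn at each step, the same family almost surely solves all quadratics, all cubics and generic polynomials of every higher degree, from all but finitely many initial estimates. The number of evaluations and the order at simple zeros are unchanged.

The classes $\mathcal K_n$ achieve this for every polynomial of degree at least two and every optimal order $2^{n-1}\ge4$, whereas the random relaxed Newton method of Theorem 2 converges linearly. Among regular laws, condition (6) is necessary and sufficient.

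The global statements concern polynomials only, and at multiple zeros only geometric convergence is asserted. We have not bounded the constant in (8) in terms of the degree and the separation of the zeros.
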